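# Optimal Learning of Powers and Resolvents of Linear Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the power $A^m$ of a bounded linear operator between Sobolev spaces can be estimated from $N$ noisy input–output pairs for $A$. We find the minimax rate in Sobolev operator norm for every $m$, up to logarithmic factors. The exponent can decrease strictly with each additional step, even for contractions that are themselves learnable at the parametric rate. For non-smoothing operators, we also show that the resolvent has a minimax rate of the form $N^{-\gamma}\exp(-c\sqrt{\log N})$, and we identify both constants. The estimators multiply independent least-squares fits along paths of scales. The lower bounds hide a sign in a chain of random high-frequency vectors.

## 1 Introduction

Many operators that are learned from data advance a state by one time step. Training uses pairs
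$$f_i=Au_i+w_i,\qquad 1\le i\le N,\tag{1.1}$$
while a forecast requires $A^m$, and a discounted sum of forecasts requires the resolvent $(I-zA)^{-1}$.

Chen and Sanz-Alonso [5] determined how well $A$ itself can be learned. They take independent fields $u_i\sim\mathcal{GP}(0,(I-\Delta)^{-r_1})$ and $w_i\sim\mathcal{GP}(0,(I-\Delta)^{-r_2})$ on the torus $\mathbb T^d$, and the class
$$\mathcal O(s,s',R)=\{A:\|A\|_{H^s\to H^{-s'}}\le R\}.$$
Their loss is the $H^t\to H^{-t'}$ norm, with $t>s$ and $t'>s'$. This loss discounts high frequencies on both sides, so it does not control compositions. A smooth state may be sent to high frequencies, stay there for several steps, and return. This paper asks what one-step data reveal about such excursions, and hence about $A^m$.

Theorem 2.1 gives the answer for every $m$. It covers those classes of [5] that map $H^s$ into itself, and also the subclasses that preserve $\sigma\ge0$ further derivatives.

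As an example, let $A$ be a contraction on both $L^2$ and $H^\sigma$, with $\sigma>0$. Let the noise be white, $r_1=r>\sigma+d/2$, and $t,t'\ge r+d/2$. Up to logarithms, the minimax rates for $A,A^2,A^3,\dots,A^m$ are
$$N^{-\frac12},\quad N^{-\frac{\sigma}{2r}},\quad N^{-\frac{\sigma}{2r+d/2}},\quad\dots,\quad N^{-\frac{\sigma}{2r+d-d/(m-1)}}.\tag{1.2}$$
Each step costs a power of $N$, although the dynamics are stable. The limiting exponent $\sigma/(2r+d)$ comes from the diagonal corner of the bias–variance region, which is shown in [5] never to determine the rate in their problem.

Theorem 2.2 treats the resolvent. In the same example, with $0<z<1$, its minimax rate up to logarithms is
$$N^{-\frac{\sigma}{2r+d}}\exp\Big(-\frac{2}{2r+d}\sqrt{\sigma d\log(1/z)\log N}\Big).$$

Section 2 states the results and Section 3 explains the ideas behind them. Sections 4 and 5 give the proofs for powers and for the resolvent. Appendix A proves three auxiliary lemmas.

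### 1.1 Related work

The closest work is [5], whose rate is the case $m=1$, $\sigma=0$ of Theorem 2.1. We borrow two devices from it: choosing an estimation region by a bias criterion, and regressing on more coordinates than are retained. Adaptive Bayesian procedures for the same model appear in [3]. Rates for diagonalizable, Hilbert–Schmidt and pseudo-differential operators appear in [6], [9] and [4]. In these works the target is the operator that generated the data.

Iterated and direct multi-step predictors are compared for finite-dimensional linear systems in [13]. Forecasting bounds for Koopman estimators that are uniform in time are proved in [8]. These papers analyze particular estimators in other models. We are not aware of earlier minimax rates for powers or resolvents over Sobolev operator classes.

Undersmoothing and multiplying independent estimates are classical tools for polynomial functionals [2, 12], and are used for spectral moments in [10]. Our lower bounds use the information-percolation inequality of Abbe and Boix-Adserà [1]. Polyanskiy and Wu [11] obtained a parallel result.

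### 1.2 Notation

Let $D=(I-\Delta)^{1/2}$ and $\|v\|_{H^y}=\|D^yv\|_{L^2}$. Let $(\varphi_\lambda)$ be the real trigonometric basis, with $D\varphi_\lambda=D_\lambda\varphi_\lambda$. We identify functions with their coefficient sequences.

The level $\Lambda_0$ consists of the frequencies with $|k|_\infty\le1$, and $\Lambda_j$ of those with $2^{j-1}<|k|_\infty\le2^j$. Thus $|\Lambda_j|\asymp2^{jd}$, and $D_\lambda\asymp2^j$ on $\Lambda_j$. We write $\Pi_j$ for the projection onto level $j$ and $P_J=\sum_{j\le J}\Pi_j$.

The unweighted operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $(v\otimes v')u=\langle v',u\rangle v$. Constants may depend on the fixed parameters. These include $m$, except in Lemmas 4.6 and 4.7 and in Section 5. Throughout, $N$ is sufficiently large.

## 2 Main results

Put $\nu=-s-s'$, the number of derivatives gained in one step, and define
$$\mathcal O_\sigma=\mathcal O(s,s',R)\cap\mathcal O(s+\sigma,s'-\sigma,R).$$
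We assume
$$\nu\ge0,\qquad\sigma\ge0,\qquad r_1-d/2>s+\sigma,\qquad t\ge s+\sigma,\qquad t'\ge s',\tag{2.1}$$
with the last two inequalities strict if $\sigma=0$. For $\sigma=0$ these are the hypotheses of [5] together with $\nu\ge0$, which makes $A^m$ well defined. For a target $g(A)$, let
$$\mathcal R_N(g(A))=\inf_{\widehat T}\sup_{A\in\mathcal O_\sigma}\mathbb E\|\widehat T-g(A)\|_{H^t\to H^{-t'}},$$
where $\widehat T$ ranges over all estimators based on (1.1).

The rates involve the following quantities.

| Quantity | Role |
|---|---|
| $a=t-s$ | discount for starting at high frequency |
| $b=t'-s'+\sigma$ | discount for ending at high frequency |
| $\alpha=2(r_1-s)$ | noise exponent of a high-to-low step |
| $\beta=2(\sigma-r_2-s')$ | noise exponent of a low-to-high step |
| $\theta=2(r_1-r_2-s-s')+d$ | exponent of the diagonal corner in [5] |

Set
$$\theta_0=\max\Big\{\alpha,\ \beta,\ \frac{\alpha+\beta+d}2\Big\},\qquad\theta_k=\max\Big\{\theta-\frac dk,\ \frac{k\theta+\alpha}{k+1}\Big\}\quad(k\ge1).$$
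Omitting any quotient whose denominator is not positive, define
$$\gamma_0=\min\Big\{\frac12,\frac a{\alpha+d},\frac b{\beta+d}\Big\},\qquad\gamma_1=\min\Big\{\gamma_0,\frac{a+b-\sigma}\theta\Big\},$$
$$\gamma_m=\min\Big\{\gamma_0,\ \frac{\min\{a,b\}+\nu}\theta,\ \min_{0\le k\le m-2}\frac{\sigma+(k+1)\nu}{\theta_k}\Big\}\qquad(m\ge2).\tag{2.2}$$

**Theorem 2.1 (Minimax risk for powers).** *Under (2.1), for every fixed $m\ge1$,*
$$N^{-\gamma_m}\lesssim\mathcal R_N(A^m)\lesssim N^{-\gamma_m}(\log N)^{m+1}.$$

*Proof.* Combine Propositions 4.2 and 4.4. ∎

**Theorem 2.2 (Minimax risk for the resolvent).** *Assume (2.1) with $\nu=0$, $\sigma>0$, $r_2\le s$, $t>s+\sigma+d/2$ and $t'>s'+d/2$. Let $z\in\mathbb R$ satisfy $\rho:=|z|R\in(0,1)$, and put*
$$\varepsilon_N=N^{-\sigma/\theta}\exp\Big(-\frac2\theta\sqrt{\sigma d\log(1/\rho)\log N}\Big).$$
*Then*
$$\varepsilon_N(\log N)^{-1/4}\lesssim\mathcal R_N\big((I-zA)^{-1}\big)\lesssim\varepsilon_N(\log N)^3.$$

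*Proof.* The two bounds are proved in Subsections 5.1 and 5.2. ∎

**Remark 2.3 (The class of [5]).** If $\sigma=0$, then $\gamma_1=\gamma_0$ is the exponent of [5], and
$$\gamma_m=\min\Big\{\gamma_0,\ \frac{\nu}{\max\{2(r_1-s),\,2(-r_2-s'),\,\theta/2\}}\Big\}\qquad\text{for all }m\ge2.$$
To see this, call the right side $\gamma$. Since $\theta=\alpha+\beta+d$, we have $\gamma\theta\le\min\{a,b\}+\nu$ and $\theta_k\le2\theta_0$. The other terms of (2.2) are therefore redundant. Any loss thus occurs at the second step. If also $\nu=0$, then $A^2$ cannot be estimated consistently, however weak the loss norm.

**Remark 2.4 (Dependence on the horizon).** In the example of the introduction, $\gamma_1=1/2$ and $\theta_k=2r+d-d/(k+1)$ for all $k\ge0$, which gives (1.2). There $A^m$ belongs to $\mathcal O_\sigma$, so pairs $(u_i,A^mu_i+w_i)$ would give the exponent $1/2$. One-step data are polynomially less informative than $m$-step data.

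**Remark 2.5 (One model for all horizons).** The estimators $\widehat T_l$ of $A^l$ constructed below are not powers of one operator. To obtain such an operator, choose $\widehat A\in\mathcal O_\sigma$ that minimizes
$$Q(B)=\sum_{l\le m}N^{\gamma_l}\|B^l-\widehat T_l\|_{H^t\to H^{-t'}}$$
to within $1$. Then $N^{\gamma_l}\|\widehat A^l-A^l\|_{H^t\to H^{-t'}}\le2Q(A)+1$. Hence the first $m$ powers of $\widehat A$ are all optimal up to logarithms.

## 3 Main ideas

Replace $(A,u_i,f_i)$ by $(D^sAD^{-s},D^su_i,D^sf_i)$. This subtracts $s$ from $s,t,r_1,r_2$ and adds it to $s',t'$. The hypotheses and exponents of Section 2 are unchanged. **From now on $s=0$ and $s'=-\nu$.**

### 3.1 Expansion over paths of scales

The two constraints that define $\mathcal O_\sigma$ give
$$\|\Pi_{j'}A\Pi_j\|\lesssim2^{-h(j,j')},\qquad h(j,j')=\nu j'+\sigma(j'-j)_+.\tag{3.1}$$
A *path* is a vector $\mathbf j=(j_0,\dots,j_m)\in\mathbb N_0^{m+1}$, and its $i$th *step* goes from $j_{i-1}$ to $j_i$. Put
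$$A_{\mathbf j}=\Pi_{j_m}A\Pi_{j_{m-1}}\cdots A\Pi_{j_0},\qquad\Phi(\mathbf j)=tj_0+t'j_m+\sum_{i=1}^mh(j_{i-1},j_i).$$
Then $\|A_{\mathbf j}\|_{H^t\to H^{-t'}}\lesssim2^{-\Phi(\mathbf j)}$. The sum of $A_{\mathbf j}$ over $\{0,\dots,J\}^{m+1}$ is $(P_JAP_J)^m$, which converges strongly to $A^m$ on $L^2$.

> **Idea I.** For a power of an operator, the objects to keep or discard are paths of scales.

### 3.2 Noise along a path

Suppose for illustration that $\nu=0$. An entry of $A$ between two frequencies of size $K$ is estimated with variance $K^{\theta-d}/N$. The noise in the whole $K^d\times K^d$ block reaches operator norm one at $K^\theta=N$.

A fixed entry of a product of $k$ independent noise blocks, however, has variance $(K^{\theta-d}/N)^kK^{(k-1)d}$. This reaches one only at $K^{\theta-d/k}=N$. Blocks dominated by noise are therefore still useful inside a product, by a margin that shrinks as the product gets longer.

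For general paths, let
$$e(j,j')=2\big(h(j,j')+r_1j-r_2j'\big).$$
Cutting the steps in a set $S\subseteq\{1,\dots,m\}$ divides $\{0,\dots,m\}$ into $|S|+1$ intervals, called *segments*. Define
$$\Psi_S(\mathbf j)=\sum_{i\in S}e(j_{i-1},j_i)+d\sum_{\text{segments }I}\min_{l\in I}j_l-d\min_{0\le l\le m}j_l.$$
We will show that replacing the steps in $S$ by noise multiplies the squared bound $2^{-2\Phi(\mathbf j)}$ by $N^{-|S|}2^{\Psi_S(\mathbf j)}$.

> **Idea II.** The resolution at which a block is useful depends on the path in which it is used.

### 3.3 Reduction to a single excursion

Both $\Phi$ and $\Psi_S$ are additive over the level sets of a path. Comparing them reduces to the case of one excursion to one high level. This is the origin of (2.2). The following lemma is proved in Appendix A.1.

**Lemma 3.1 (Scale inequalities).** *Suppose $\gamma=\gamma_m>0$. For every path $\mathbf j$, every $S$ and every $i<m$,*
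$$\max_lj_l\lesssim\Phi(\mathbf j),\qquad\gamma\alpha j_i\le\Phi(\mathbf j),\qquad\gamma\Psi_S(\mathbf j)\le|S|\,\Phi(\mathbf j).$$

For the lower bound, we realize each extremal excursion by an operator that maps $v_0\mapsto v_1\mapsto\dots\mapsto v_m$ up to scalars, where the $v_i$ have random signs as coefficients. The signs of the entries of $A^m$ can then be learned only if information crosses the entire chain.

> **Idea III.** A single excursion determines the rate, and a percolation bound shows when it is hidden.

## 4 Minimax rate for powers

### 4.1 Minimax upper bound

Take a batch of $n$ samples, and let $\mathbf U$ and $\mathbf F$ have its inputs and outputs as columns. Let $\widetilde P$ be the largest $P_J$ of rank at most $n/2$. Then $X=D^{r_1}\widetilde P\mathbf U$ is a standard Gaussian matrix with $n$ columns and $\operatorname{rank}\widetilde P\asymp n$ rows. The least-squares fit is
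$$\widehat A=\mathbf FX^\dagger D^{r_1}\widetilde P,\qquad X^\dagger=X^\top(XX^\top)^{-1}.\tag{4.1}$$

**Definition 4.1 (Estimation region).** Let $\mathcal E_N=\{\mathbf j:\Phi(\mathbf j)\le\gamma_m\log_2N\}$.

> **Algorithm: construction of $\widehat T_m$.** If $\gamma_m=0$, output zero. Otherwise:
>
> **Step 1.** Form $m$ disjoint batches of size $n=\lfloor N/m\rfloor$, and compute their fits $\widehat A_1,\dots,\widehat A_m$.
>
> **Step 2.** Output $\widehat T_m=\sum_{\mathbf j\in\mathcal E_N}\widehat A_{\mathbf j}$, where $\widehat A_{\mathbf j}=\Pi_{j_m}\widehat A_m\Pi_{j_{m-1}}\cdots\widehat A_1\Pi_{j_0}$.

By Lemma 3.1, only levels of order $\log N$ are needed, so the cost is polynomial in $N$.

**Proposition 4.2 (Minimax upper bound).** *Uniformly over $A\in\mathcal O_\sigma$,*
$$\mathbb E\|\widehat T_m-A^m\|_{H^t\to H^{-t'}}\lesssim N^{-\gamma_m}(\log N)^{m+1}.$$

The proof uses Lemma A.1 on Gaussian products and the following decomposition, which is proved in Appendix A.3.

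**Lemma 4.3 (Least-squares error).** *Let $\delta=(r_1-\sigma)/d-1/2>0$. The fit (4.1) satisfies*
$$\widehat A=A\widetilde P+AZD^{r_1}\widetilde P+D^{-r_2}GX^\dagger D^{r_1}\widetilde P.$$
*Here $G$ is a standard Gaussian array independent of $\mathbf U$, and $Z$ depends only on $\mathbf U$. There is $\xi=\xi(\mathbf U)\ge1$ with $\mathbb E\xi^2\lesssim1$ such that*
$$\|X^\dagger\|\le\xi n^{-1/2},\qquad\|D^\sigma Z\|\le\xi n^{-1/2-\delta}.$$

*Proof of Proposition 4.2.* The case $\gamma_m=0$ is immediate, so let $\gamma=\gamma_m>0$. By Lemma 3.1, at most $C(1+T)^{m+1}$ paths have $\Phi\le T$. Hence $A^m=\sum_{\mathbf j}A_{\mathbf j}$ converges absolutely in the loss norm, and
$$|\mathcal E_N|\lesssim(\log N)^{m+1},\qquad\sum_{\mathbf j\notin\mathcal E_N}2^{-\Phi(\mathbf j)}\lesssim N^{-\gamma}(\log N)^{m+1}.$$
It suffices to prove that
$$\mathbb E\|\widehat A_{\mathbf j}-A_{\mathbf j}\|^2_{H^t\to H^{-t'}}\lesssim N^{-2\gamma}\qquad\text{for }\mathbf j\in\mathcal E_N.\tag{4.2}$$

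Fix such a path, and write $h_i,e_i$ for the values of $h,e$ on step $i$. Lemma 3.1 gives $2^{\alpha j_{i-1}}\le N$. Since $\alpha>d$, level $j_{i-1}$ lies in the range of $\widetilde P$. By Lemma 4.3, the block $\Pi_{j_i}\widehat A_i\Pi_{j_{i-1}}$ is the sum of three terms.

- The signal $\Pi_{j_i}A\Pi_{j_{i-1}}$ has norm $\lesssim2^{-h_i}$.
- Since $A:H^\sigma\to H^{\sigma+\nu}$ is bounded, the omitted-variable term satisfies
$$\|\Pi_{j_i}AZ_iD^{r_1}\Pi_{j_{i-1}}\|\lesssim2^{-(\sigma+\nu)j_i}\,\xi_iN^{-1/2}2^{r_1j_{i-1}}\le2^{-h_i}\,\xi_iN^{-1/2}2^{\alpha j_{i-1}/2}.$$
- The noise is $(D^{-r_2}\Pi_{j_i})\,G_i\,(X_i^\dagger D^{r_1}\Pi_{j_{i-1}})$. The norms of its two outer factors have product $\lesssim2^{-h_i}\,\xi_iN^{-1/2}2^{e_i/2}$.

Expand $\widehat A_{\mathbf j}-A_{\mathbf j}$ into $3^m-1$ terms. Consider the term with noise on $S$, omitted-variable factors on $S'$, and signal elsewhere, so that $S\cup S'\ne\emptyset$.

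Conditionally on the inputs, this term is a Gaussian product as in Lemma A.1, with one fixed matrix for each segment of $S$. The matrix of a segment $I$ factors through $\Pi_{j_l}$ for every $l\in I$. Its rank is therefore $\lesssim2^{d\min_Ij_l}$. By (A.3) and the independence of the $\xi_i$, the expected squared loss norm of the term is at most a constant times
$$2^{-2\Phi}\cdot N^{-|S|}2^{\Psi_S}\cdot\prod_{i\in S'}N^{-1}2^{\alpha j_{i-1}}\ \le\ 2^{-2\Phi}\Big(\frac{2^{\Phi/\gamma}}N\Big)^{|S|+|S'|},$$
where the inequality is Lemma 3.1. Now $2^{\Phi}\le N^\gamma$, $|S|+|S'|\ge1$ and $\gamma\le1/2$. The right side is thus at most $2^{\Phi(1/\gamma-2)}/N\le N^{-2\gamma}$. This proves (4.2). ∎

### 4.2 Minimax lower bound

**Proposition 4.4 (Minimax lower bound).** *Under (2.1), $\mathcal R_N(A^m)\gtrsim N^{-\gamma_m}$.*

We first state the percolation inequality.

**Lemma 4.5 ([1, Theorem 3.6 and Proposition 3.2]).** *Place independent uniform signs $\omega_\lambda$ on the vertices of a finite graph. On each edge $\{\lambda,\lambda'\}$, observe $Y_{\lambda\lambda'}=\kappa_{\lambda\lambda'}\omega_\lambda\omega_{\lambda'}+\zeta_{\lambda\lambda'}$, where the $\zeta_{\lambda\lambda'}$ are independent standard Gaussians. Open the edges independently with probabilities $\min\{1,2\kappa_{\lambda\lambda'}^2\}$. Then, for any two vertices,*
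$$\mathbb E\big[\mathbb E[\omega_\lambda\omega_{\lambda'}\mid Y]^2\big]\le\mathbb P(\lambda\text{ and }\lambda'\text{ are joined by an open path}).$$

The opening probability in [1] is $\mathbb E\tanh^2(\kappa^2+\kappa\zeta)\le\min\{1,\kappa^2+\kappa^4\}$, which is at most the one used here.

A *chain* consists of pairwise disjoint layers $V_i\subseteq\Lambda_{j_i}$ of sizes $p_i$, for $0\le i\le m$, and amplitudes $\mu_1,\dots,\mu_m>0$. Given signs $\omega$, put
$$v_i=p_i^{-1/2}\sum_{\lambda\in V_i}\omega_\lambda\varphi_\lambda,\qquad A_\omega=\sum_{i=1}^m\mu_i\,v_i\otimes v_{i-1}.$$
Because the layers are disjoint,
$$\|A_\omega\|_{H^y\to H^{y+\nu}}=\max_i\mu_i\|v_i\|_{H^{y+\nu}}\|v_{i-1}\|_{H^{-y}}.\tag{4.3}$$
Join every vertex of $V_{i-1}$ to every vertex of $V_i$. Open each such edge independently with probability $\min\{1,\eta_i/(p_{i-1}p_i)\}$, where
$$\eta_i=C_0N\mu_i^2\,2^{2r_2j_i-2r_1j_{i-1}}$$
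and $C_0$ is a sufficiently large constant depending only on $d,r_1,r_2$.

**Lemma 4.6 (Hidden chain).** *Suppose that every $A_\omega$ lies in $\mathcal O_\sigma$, that $\min\{p_0,p_m\}=1$, and that $p_0+\dots+p_{m-1}\le N$. Suppose that each pair in $V_0\times V_m$ is joined by an open path with probability at most $1/4$. Then, for any power series $g(A)=\sum_lg_lA^l$ that converges on $\mathcal O_\sigma$,*
$$\mathcal R_N(g(A))\gtrsim|g_m|\,2^{-tj_0-t'j_m}\prod_{i=1}^m\mu_i.$$

*Proof.* Draw $\omega$ uniformly.

**Step 1: reduction to independent edge observations.** Let $X$ have entries $D_\lambda^{r_1}\langle u_i,\varphi_\lambda\rangle$, for $\lambda\in V_0\cup\dots\cup V_{m-1}$ and $i\le N$. It is standard Gaussian with at most $N$ rows, so $\mathbb E\|X\|\le2\sqrt N$. Thus $\|X\|\le4\sqrt N$ with probability at least $1/2$. Condition on inputs for which this holds.

Let $B_{\lambda'}$ be row $\lambda'$ of $D^{r_2}A_\omega D^{-r_1}$, restricted to the coordinates above. The vectors $(D_{\lambda'}^{r_2}\langle f_i,\varphi_{\lambda'}\rangle)_{i\le N}$ are independent given $\omega$, with laws $\mathcal N(X^\top B_{\lambda'},I)$. They can be simulated from independent observations
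$$Y_{\lambda'}\sim\mathcal N(4\sqrt NB_{\lambda'},I).$$
To do so, form $X^\top Y_{\lambda'}/(4\sqrt N)$ and add independent $\mathcal N(0,I-X^\top X/(16N))$ noise.

We may therefore give the estimator $Y$. Entries of $Y$ that do not correspond to edges are pure noise. The remaining entries follow the model of Lemma 4.5, with $2\kappa^2\le\eta_i/(p_{i-1}p_i)$ between layers $i-1$ and $i$. Consequently,
$$\mathbb E\big|\mathbb E[\omega_\lambda\omega_{\lambda'}\mid Y]\big|\le1/2\qquad\text{for }(\lambda,\lambda')\in V_0\times V_m.$$
For $\tau\in\{\pm1\}$ and $\hat\tau\in[-1,1]$ we have $|\hat\tau-\tau|=1-\hat\tau\tau$. Clipping to $[-1,1]$ can only reduce the error. So every estimator of $\omega_\lambda\omega_{\lambda'}$ has mean absolute error at least $1/2$.

**Step 2: passage to the loss.** The operator $A_\omega^l$ maps the span of $V_0$ into that of $V_l$, and vanishes for $l>m$. Hence the $V_m\times V_0$ block of $g(A_\omega)$ has entries
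$$g_m\Big(\prod_i\mu_i\Big)(p_0p_m)^{-1/2}\omega_\lambda\omega_{\lambda'}.$$
This block is a single row or column. The operator norm of the error on it is therefore at least $(p_0p_m)^{-1/2}$ times the sum of the absolute entrywise errors. By Step 1, its conditional expectation is at least $|g_m|\prod_i\mu_i/2$. Inserting the Sobolev weights finishes the proof. ∎

**Lemma 4.7 (Crossing a stretch).** *Suppose that $V_q$ and $V_{q+\ell}$ are singletons, that the layers between them have size $p$, and that $\eta_i=\eta\le p/4$ for $q+1<i<q+\ell$. Then an open path joins $V_0$ to $V_m$ with probability at most*
$$2^\ell p^{1-\ell}\prod_{i=q+1}^{q+\ell}\eta_i.$$

*Proof.* There must be a self-avoiding open path from $V_q$ to $V_{q+\ell}$ whose other vertices lie in the intermediate layers. For $\ell\le2$, a union bound gives the claim directly.

For $\ell\ge3$, such a path has a first edge, then $L\ge\ell-2$ edges between intermediate layers, then a last edge. There are $p$ choices for the first edge and at most $2p$ for each of the next $L$. The union bound gives
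$$\eta_{q+1}\frac{\eta_{q+\ell}}p\sum_{L\ge\ell-2}\Big(\frac{2\eta}p\Big)^L\le2\,\eta_{q+1}\frac{\eta_{q+\ell}}p\Big(\frac{2\eta}p\Big)^{\ell-2}.\qquad∎$$

*Proof of Proposition 4.4.* Fix a level $j_*$ with $|\Lambda_{j_*}|>m$, and let $c>0$ be a small constant. For the exponent $1/2$, use singletons at level $j_*$, with $\mu_1=cN^{-1/2}$ and all other $\mu_i=c$. The first edge is open with probability $O(c^2)$, so Lemma 4.6 applies.

Every other candidate for $\gamma_m$ is a quotient $w/\chi$ with $\chi>0$ from the table below. Row 3 is used for $m=1$. Rows 4–10 are used for $m\ge2$, with $1\le k\le m-2$.

| | $w$ | $\chi$ | High layers | Wide layers | Stretch |
|---|---|---|---|---|---|
| 1 | $a$ | $\alpha+d$ | $0$ | $0$ | |
| 2 | $b$ | $\beta+d$ | $m$ | $m$ | |
| 3 | $a+b-\sigma$ | $\theta$ | $0,1$ | $1$ | |
| 4 | $a+\nu$ | $\theta$ | $0,1$ | $0$ | |
| 5 | $b+\nu$ | $\theta$ | $m-1,m$ | $m$ | |
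| 6 | $\sigma+\nu$ | $\alpha$ | $1$ | none | $1$ to $2$ |
| 7 | $\sigma+\nu$ | $\beta$ | $1$ | none | $0$ to $1$ |
| 8 | $\sigma+\nu$ | $(\alpha+\beta+d)/2$ | $1$ | $1$ | $0$ to $2$ |
| 9 | $\sigma+(k+1)\nu$ | $\theta-d/k$ | $1,\dots,k+1$ | $2,\dots,k$ | $1$ to $k+1$ |
| 10 | $\sigma+(k+1)\nu$ | $(k\theta+\alpha)/(k+1)$ | $1,\dots,k+1$ | $2,\dots,k+1$ | $1$ to $k+2$ |

In rows 4–10 we have $w\ge\sigma+\nu$. We may assume $\chi\ge\alpha$ in these rows, since otherwise row 6 gives a bound at least as strong.

**Construction.** Let $j=\lceil\chi^{-1}\log_2N\rceil$ and $p=\lfloor|\Lambda_j|/(m+1)\rfloor\asymp2^{jd}$. Put the high layers at level $j$ and the others at level $j_*$. Wide layers have size $p$, and all others are singletons. Take $\mu_i=c\,2^{-h(j_{i-1},j_i)}$.

By (4.3), $A_\omega\in\mathcal O_\sigma$ for small $c$. Whenever a layer other than $V_m$ is wide, $\chi\ge\alpha>d$, and so $p_0+\dots+p_{m-1}=o(N)$. Moreover,
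$$\eta_i\asymp c^2N2^{-j\epsilon_i},$$
where $\epsilon_i$ equals $\alpha$, $\beta$ or $\theta-d$ for a high-to-low, low-to-high or high-to-high step, respectively.

**Rows 1–5.** Each vertex of the wide end layer has exactly one edge. On that step $\epsilon_i+d=\chi$. The edge is thus open with probability $\lesssim c^2N2^{-j\chi}\le c^2$.

**Rows 6–10.** If the stretch has $\ell$ steps, then $\sum_i\epsilon_i+(\ell-1)d=\ell\chi$ along it. Steps between two wide layers occur only in rows 9 and 10. There $\chi\le\theta$: this is clear in row 9, and in row 10 it holds because $\chi\ge\alpha$ is a weighted average of $\alpha$ and $\theta$. On those steps $\eta\lesssim c^2N2^{-j(\theta-d)}\lesssim c^2p$. Lemma 4.7 therefore bounds the connection probability by a constant times $(c^2N2^{-j\chi})^\ell\le c^{2\ell}$.

In every row, Lemma 4.6 applies for small $c$. Since $\Phi(\mathbf j)=wj+O(1)$, it gives $\mathcal R_N(A^m)\gtrsim2^{-\Phi(\mathbf j)}\asymp N^{-w/\chi}$. ∎

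## 5 Minimax rate for the resolvent

After the normalization $s=0$, the hypotheses of Theorem 2.2 give $r_2\le0$, $t>\sigma+d/2$ and $t'>d/2$, together with
$$\theta-d=2(r_1-r_2)\ge2r_1>2\sigma+d.\tag{5.1}$$
The rate balances the weight $\rho^m$ of a term of the Neumann series against the difficulty of estimating it. Since $(\theta-d/m)^{-1}\ge\theta^{-1}+d/(\theta^2m)$, the arithmetic–geometric mean inequality gives
$$\rho^mN^{-\frac\sigma{\theta-d/m}}\le N^{-\sigma/\theta}\exp\Big(-m\log\frac1\rho-\frac{\sigma d\log N}{\theta^2m}\Big)\le\varepsilon_N.\tag{5.2}$$
Both inequalities are sharp up to constant factors when $m$ equals
$$k_N=\Big\lceil\theta^{-1}\sqrt{\sigma d\log N/\log(1/\rho)}\Big\rceil,$$
because the error in the exponent is then $O(1+\log N/k_N^2)=O(1)$. All constants in this section are independent of $m$.

### 5.1 Minimax upper bound

Let $M=\lceil\log N/\log(1/\rho)\rceil$. Compute the fits (4.1) on $M$ disjoint batches of size $n=\lfloor N/M\rfloor$. For $1\le m\le M$, let $K=2^J$ be the largest power of two with $K^{\theta-d/m}\le n/M$, and put $P=P_J$. Define
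$$\widetilde T_m=(P\widehat A_mP)\cdots(P\widehat A_1P),\qquad\widehat T=I+\sum_{m=1}^Mz^m\widetilde T_m.$$
By (5.1), $K^{r_1}\le\sqrt n$ and $K^d=o(n)$, so $P\le\widetilde P$. We claim that
$$\mathbb E\|\widetilde T_m-A^m\|_{H^t\to H^{-t'}}\lesssim mR^mK^{-\sigma}.\tag{5.3}$$

**Bias.** Given the inputs, the mean of $P\widehat A_iP$ is $\bar A_i=PAP+PAZ_iD^{r_1}P$. By Lemma 4.3, the second summand has norm $\lesssim\xi_in^{-\delta}$ from $L^2$ to $H^\sigma$, and norm $\lesssim\xi_in^{-\delta}K^{-\sigma}$ on $H^\sigma$. Hence $\bar A_i$ has norm at most
$$R_i:=R+C\xi_in^{-\delta}$$
on both $L^2$ and $H^\sigma$. Since $A-PAP=(I-P)A+PA(I-P)$, we also have $\|\bar A_i-A\|_{H^\sigma\to L^2}\lesssim\xi_iK^{-\sigma}$. Now write
$$\bar A_m\cdots\bar A_1-A^m=\sum_{i=1}^m\bar A_m\cdots\bar A_{i+1}(\bar A_i-A)A^{i-1}.$$
The batches are independent and $Mn^{-\delta}\to0$. The expected $H^\sigma\to L^2$ norm of this sum is therefore $\lesssim mR^mK^{-\sigma}$.

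**Variance.** Expand $D^{-t'}(\widetilde T_m-\bar A_m\cdots\bar A_1)D^{-t}$ according to the nonempty set $S$ of noise factors. Given the inputs, terms with different $S$ are orthogonal for the expected Frobenius inner product.

A term with $|S|=k$ has the form $B_kG_{i_k}\cdots G_{i_1}B_0$. Apart from one factor $R_i$ for each $i\notin S$ and one factor $\xi_i$ for each $i\in S$, the Frobenius norms satisfy
$$\|B_0\|_F\lesssim\frac{K^{r_1-\sigma}}{\sqrt n},\qquad\|B_l\|_F\lesssim\frac{K^{r_1-r_2+d/2}}{\sqrt n}\quad(0<l<k),\qquad\|B_k\|_F\lesssim K^{-r_2}.$$
The first bound uses the $H^\sigma$ norms of the $\bar A_i$ and $\|D^{\sigma-t}\|_F<\infty$. The other two use their $L^2$ norms, together with $\|PD^{-r_2}\|\lesssim K^{-r_2}$, $\operatorname{rank}P\lesssim K^d$ and $\|D^{-t'}\|_F<\infty$.

By (A.2), the expected squared Frobenius norm of the whole sum is at most a constant times
$$K^{-2\sigma-d}\sum_{k=1}^m\binom mk\Big(\frac{CK^\theta}n\Big)^k(\mathbb ER_1^2)^{m-k}\le K^{-2\sigma-d}\Big(R^2+Cn^{-\delta}+\frac{CK^{d/m}}M\Big)^m.$$
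Taking out a factor $K^{d/m}\ge1$ from the bracket bounds this by
$$K^{-2\sigma}\big(R^2+Cn^{-\delta}+C/M\big)^m\lesssim K^{-2\sigma}R^{2m}.$$
This proves (5.3).

**Summation.** By (5.1), $\sigma/(\theta-d/m)<1/2$, so $K^{-\sigma}\lesssim MN^{-\sigma/(\theta-d/m)}$. By (5.2) and (5.3), the terms with $m\le M$ contribute $\lesssim M^3\varepsilon_N$ to the risk. The tail of the Neumann series contributes $\lesssim\rho^M\le1/N\lesssim\varepsilon_N$. ∎

### 5.2 Minimax lower bound

We use a chain of growing length. Its amplitudes must equal $R$, since a constant lost at each step would change the coefficient of $\sqrt{\log N}$.

Let $k=k_N$ and $m=k+2$. For a large constant $C_1$, let $j$ be the smallest integer with
$$2^{j(\theta-d/k)}\ge C_1Nm,$$
and put $p=\lfloor|\Lambda_j|/m\rfloor$. Choose the layers as follows.

- $V_0$ and $V_m$ are distinct singletons in $\Lambda_0$.
- $V_1$ and $V_{k+1}$ are singletons in $\Lambda_j$.
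- $V_2,\dots,V_k$ are subsets of $\Lambda_j$ of size $p$.

Fill $V_1,\dots,V_{k+1}$ with distinct indices in nonincreasing order of $D_\lambda$. Set $\mu_1=c\,2^{-j\sigma}$ and $\mu_i=R$ for $i\ge2$.

The ordering gives $\|v_i\|_{H^\sigma}\|v_{i-1}\|_{H^{-\sigma}}\le1$ for $i\ge2$. By (4.3), $A_\omega\in\mathcal O_\sigma$ for small $c$. By (5.1), $|\Lambda_j|\lesssim(Nm)^{d/(\theta-d)}=o(N)$, so the size condition in Lemma 4.6 holds.

On each of the $k$ steps from $V_1$ to $V_{k+1}$,
$$\eta=C_0R^2N2^{-j(\theta-d)}\le\frac{C_0R^2}{C_1m}\,2^{jd(1-1/k)}\le\tfrac14\,p^{1-1/k},$$
provided $C_1$ is large. Lemma 4.7 bounds the connection probability by $2^kp^{1-k}\eta^k\le2^{-k}\le1/4$. Lemma 4.6, with $g_m=z^m$, now gives
$$\mathcal R_N\big((I-zA)^{-1}\big)\gtrsim\rho^m2^{-j\sigma}\gtrsim\rho^k(Nm)^{-\frac\sigma{\theta-d/k}}\gtrsim m^{-1/2}\varepsilon_N.$$
The last step uses the sharpness of (5.2) at $k_N$. Since $m\asymp\sqrt{\log N}$, this is the claimed bound. ∎

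## Appendix A. Auxiliary materials

### A.1 Scale inequalities

*Proof of Lemma 3.1.* Write $\mathbf j=\sum_{\tau\ge1}\mathbf x^\tau$, where $x_l^\tau=\mathbf 1\{j_l\ge\tau\}$. Coordinates, minima, maxima and the quantities $(j_i-j_{i-1})_+$ are all additive over this decomposition. So it suffices to treat $\mathbf x\in\{0,1\}^{m+1}$.

A *run* of $\mathbf x$ is a maximal interval of ones. Each step touches at most one run, and $h=e=0$ on a step that touches none. A segment consisting of ones lies in a single run. Therefore $\Phi(\mathbf x)$ and $\Psi_S(\mathbf x)$ are sums over the runs, each run being taken with the steps of $S$ that touch it.

We may thus assume that $\mathbf x$ has one run, of $\ell$ vertices, and that every step of $S$ touches it. Since $\Psi_\emptyset=0$, we may also assume $S\ne\emptyset$. We use
$$e(1,0)=\alpha,\qquad e(0,1)=\beta,\qquad e(1,1)=\theta-d,\qquad a,b\ge\sigma.$$

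**Case 1: the run contains $0$ but not $m$.** Here $\Phi=a+(\ell-1)\nu$. Exactly $|S|$ segments consist of ones, so $\Psi_S=\sum_{i\in S}(e_i+d)$. Each summand is $\alpha+d$ or $\theta$, and the latter requires $\ell\ge2$, hence $m\ge2$. The third inequality follows from $\gamma(\alpha+d)\le a$ and, for $m\ge2$, $\gamma\theta\le a+\nu$.

**Case 2: the run contains $m$ but not $0$.** The same argument applies with $b,\beta$ in place of $a,\alpha$.

**Case 3: the run is the whole path.** Here $\Phi=a+b-\sigma+(m-1)\nu$ and $\Psi_S=|S|\theta$. For $m=1$, use the definition of $\gamma_1$. For $m\ge2$, use $\Phi\ge a+\nu\ge\gamma\theta$.

**Case 4: the run is interior.** Here $\ell\le m-1$ and $\Phi=\sigma+\ell\nu$. Exactly $|S|-1$ segments consist of ones, so
$$\Psi_S=\sum_{i\in S}(e_i+d)-d.$$
Let $k\le\ell-1$ be the number of high-to-high steps in $S$. We claim that $\Psi_S/|S|\le\theta_k$.

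If $k=0$, the possible values of this ratio are $\alpha$, $\beta$ and $(\alpha+\beta+d)/2$. If $k\ge1$ and $S$ omits the upward step, they are $\theta-d/k$ and $(k\theta+\alpha)/(k+1)$. Including the upward step replaces either value by a weighted average with $\beta+d$, and
$$\beta+d=\theta-2(r_1-\sigma)<\theta-d\le\theta_k.$$
This proves the claim. The third inequality now follows from $\gamma\theta_k\le\sigma+(k+1)\nu\le\Phi$.

**The first two inequalities.** In all four cases $\Phi>0$; in Case 4 this is because $\gamma>0$ forces $\sigma+\nu>0$. This gives the first inequality.

For the second, suppose that the run contains an index $i<m$. In Cases 1 and 3, $\Phi\ge a\ge\gamma\alpha$. In Case 2 we must have $\ell\ge2$. In that case and in Case 4, $m\ge2$ and $\Phi\ge\sigma+\nu\ge\gamma\theta_0\ge\gamma\alpha$. ∎

### A.2 Gaussian products

For fixed matrices $B,T$ and a standard Gaussian matrix $G$, [7, Proposition 10.1] gives
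$$\mathbb E\|BGT\|_F^2=\|B\|_F^2\|T\|_F^2,\qquad\mathbb E\|BGT\|\le\|B\|_F\|T\|+\|B\|\|T\|_F.$$
The second statement is the Chevet–Gordon inequality. The Gaussian Poincaré inequality gives $\operatorname{Var}\|BGT\|\le\|B\|^2\|T\|^2$. Hence
$$\mathbb E\|BGT\|^2\le3\big(\|B\|_F^2\|T\|^2+\|B\|^2\|T\|_F^2\big).\tag{A.1}$$

**Lemma A.1.** *Let $T_k=B_kG_kB_{k-1}\cdots G_1B_0$, where the $B_l$ are fixed and the $G_l$ are independent standard Gaussian matrices. Then*
$$\mathbb E\|T_k\|_F^2=\prod_{l=0}^k\|B_l\|_F^2.\tag{A.2}$$
*If $\operatorname{rank}B_l\le q_l$ with $q_l\ge1$, then*
$$\mathbb E\|T_k\|^2\le(k+1)3^k\,\frac{\prod_lq_l}{\min_lq_l}\,\prod_l\|B_l\|^2.\tag{A.3}$$

*Proof.* Write $T_k=B_kG_kT_{k-1}$ and condition on $T_{k-1}$. Induction gives (A.2). Combining (A.2) with (A.1), a second induction gives
$$\mathbb E\|T_k\|^2\le3^k\sum_{i=0}^k\|B_i\|^2\prod_{l\ne i}\|B_l\|_F^2.$$
Finally, use $\|B_l\|_F^2\le q_l\|B_l\|^2$. ∎

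### A.3 Least-squares error

*Proof of Lemma 4.3.* The outputs can be written as
$$\mathbf F=AD^{-r_1}X+A(I-\widetilde P)\mathbf U+D^{-r_2}G.$$
Since $XX^\dagger=I$, substitution in (4.1) gives the stated decomposition with $Z=(I-\widetilde P)\mathbf UX^\dagger$.

By [7, Proposition 10.4], a standard Gaussian matrix with $n\ge8$ columns and at most $n/2$ rows satisfies
$$\mathbb P\big(\|X^\dagger\|\ge2\mathrm e\,\tau/\sqrt n\big)\le\tau^{-4}\qquad(\tau\ge1).$$
Thus $\mathbb E\|X^\dagger\|^2\lesssim1/n$.

Next, $D^\sigma Z=BG'X^\dagger$, where $B=D^{\sigma-r_1}(I-\widetilde P)$ and $G'$ is standard Gaussian and independent of $X$. Since $\operatorname{rank}\widetilde P\asymp n$ and $r_1-\sigma>d/2$,
$$\|B\|^2\lesssim n^{-1-2\delta},\qquad\|B\|_F^2\lesssim n^{-2\delta}.$$
Inequality (A.1) extends to this Hilbert–Schmidt operator by truncation. Using $\|X^\dagger\|_F^2\le n\|X^\dagger\|^2$, we obtain $\mathbb E\|D^\sigma Z\|^2\lesssim n^{-1-2\delta}$. The lemma follows with
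$$\xi=1+n^{1/2}\|X^\dagger\|+n^{1/2+\delta}\|D^\sigma Z\|.\qquad∎$$
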